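# The Best Order for Many Queues in Series

Claude

*Autonomous unpublished manuscript*

We determine, to leading order, the smallest expected system time obtainable by reordering a long line of single-server queues with independent service times. The answer is a robust queueing formula: a slight variant of the worst case expression of Bandi, Bertsimas and Youssef, with each variability parameter set to twice a standard deviation. Up to explicit errors, this formula is a lower bound for every order and is attained by sorting, both in the transient regime and in steady state. We prove this in two settings. For shifted exponential service times at any load, one sorts by mean minus standard deviation. For general service times with bounded third central moments, in heavy traffic or with many more jobs than stations, one sorts by variance. In the first setting, in steady state and with standard deviations and spare capacities bounded above and below, we also characterize all asymptotically optimal orders.

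*Key words*: Queues in Series, Optimal Order, Robust Queueing, Transient Analysis, Last Passage Percolation

## 1. Introduction

When the operations of a production line can be performed in any sequence, the designer must decide which sequence causes the least delay. Exact answers are rare. Tembe and Wolff (1974) treated nonoverlapping service times, and two stations of which one is deterministic. Weber (1979) showed that the order of exponential stations is irrelevant, and Greenberg and Wolff (1988) studied light traffic. For general lines, Whitt (1985) derived design heuristics from approximations. Simulations of two stations led Suresh and Whitt (1990) to recommend ordering by variability. The obstacle is that the mean delay is generally unknown even for one fixed order.

Long lines have been studied through last passage percolation (Glynn and Whitt 1991). The leading behavior is explicit for identical exponential stations (Rost 1981) and for exponential stations with unequal rates (Seppäläinen and Krug 1999, Emrah et al. 2021). It is also explicit for identical general stations when jobs far outnumber stations (Seppäläinen 1997, Martin 2004). The work closest to ours is that of Lin and Seppäläinen (2012), in which each station has its own randomly chosen distribution. When jobs far outnumber stations, their bounds for general finite mixtures give the order of the variability term but not its coefficient.

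Robust queueing avoids these difficulties by replacing distributions with uncertainty sets (Bertsimas et al. 2011). Bandi, Bertsimas and Youssef, hereafter BBY, obtained an explicit worst case bound on the transient system time of a line of unequal stations, and used it heuristically to predict means. Their bound does not change when the stations are permuted, whereas the true mean does. This leads to the question of which stochastic quantity, if any, the formula computes.

### Contributions

We show that a suitably calibrated version computes the performance of the *best order*. Let station $j$ have mean service time $m_j$ and standard deviation $\sigma_j$, and let $\lambda$ be the arrival rate. In steady state the formula is

$$\sum_{j=1}^J\Big(m_j+\frac{\lambda\sigma_j^2}{1-\lambda m_j}\Big).$$

**(a)** For shifted exponential service times, no order beats the formula, and sorting by $m_j-\sigma_j$ attains it. Both statements hold up to explicit errors, which are $o(J)$ at fixed loads. They have transient versions with any initial backlog at the first station (Theorem 1).

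**(b)** For the same family, in steady state and with nondegenerate bounded parameters, an order is asymptotically optimal if and only if the total variation of $m_j-\sigma_j$ along the line is $o(J)$ (Theorem 2).

**(c)** For general service times with bounded third central moments, the same formula gives the optimum for long lines in heavy traffic, or with many more jobs than stations. Sorting by variance attains it (Theorem 3).

The main difficulty is the lower bound, which must hold for lines that are not exactly solvable. We evaluate the given line along the critical path of an auxiliary cyclic line. The law of that path at a station depends only on the auxiliary load of that station. We can therefore tune every station separately, so that the path reproduces on average the decisions of the robust adversary.

Section 2 sets up the model. Section 3 studies one cyclic queue, and Section 4 uses it to analyze queues in series. Section 5 treats general distributions, Section 6 draws consequences for design, and Section 7 concludes.

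## 2. Proposed Framework

### 2.1. Queueing Primitives

Consider $J\ge2$ single-server FCFS stations in series, with unlimited buffers. Initially $n_0\ge0$ jobs are at the first station and the other stations are empty.

**Assumption 1.**

**(a)** *All service and interarrival times are independent. The service times $X_i^{(j)}$ at station $j$ have a common law, with mean $m_j$ and standard deviation $\sigma_j\le1$.*

**(b)** *The interarrival times satisfy $T_i=0$ for $i\le n_0$. The others have a common law, with mean $1/\lambda$ and standard deviation at most $1$.*

The bounds on the standard deviations only fix the unit of time. We write

$$m_*=\max_j m_j,\qquad c_j=m_j-\sigma_j,\qquad \delta_j=1/\lambda-m_j,\qquad \delta=\min_j\delta_j .$$

A line is *shifted exponential* if $X_i^{(j)}$ has the law of $c_j+\sigma_jE$, with $E$ exponential of mean one. This family includes exponential and deterministic stations. Throughout, $C$ is an absolute constant that may change from line to line, and $C_\beta$, $C_M$ depend only on their subscripts.

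Extend the service times to all $i\in\mathbb Z$, and write $y[a,b]=y_a+\dots+y_b$. A *path* is an integer sequence $k_0\le\dots\le k_J$. It visits the *cells* $(i,j)$ with $k_{j-1}\le i\le k_j$. Its *length* is $k_J-k_0$ and its *weight* is $\sum_jX^{(j)}[k_{j-1},k_j]$.

Let $G(\ell)$ be the largest weight of a path with $k_0=-\ell$ and $k_J=0$, and let $F(\ell)=\mathbb E G(\ell)$. Let $G^\circ(\ell)$ be the same maximum for the centered variables $X_i^{(j)}-m_j$. Our estimates for these quantities never use positivity of the service times.

By the iterated Lindley recursion (BBY, Eq. (29)), the system time of job $n$ satisfies

$$S_n\overset d=\max_{0\le\ell<n}\{G(\ell)-A_\ell\},\qquad A_\ell=T_{n-\ell+1}+\dots+T_n. \tag{1}$$

When $\delta>0$, the steady state system time is $S_\infty=\sup_{\ell\ge0}\{G(\ell)-A_\ell\}$, where $A_\ell$ is now a random walk with the interarrival law as its step distribution. Every statement about $n=\infty$ assumes $\delta>0$.

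### 2.2. Performance Analysis Metrics

#### Worst Case Behavior

For real $\ell\ge0$, define

$$R(\ell)=\max\Big\{\sum_{j=1}^J\big[m_j(x_j+1)+2\sigma_j\sqrt{x_j}\,\big]:\ x\in\mathbb R_+^J,\ \sum_jx_j=\ell\Big\},$$

and set

$$\widehat S_n=\max_{\ell=0,\dots,n-1}\Big\{R(\ell)-\frac{\min(\ell,(n-n_0)^+)}{\lambda}\Big\},\qquad \widehat S_\infty=\sum_j\Big(m_j+\frac{\sigma_j^2}{\delta_j}\Big). \tag{2}$$

The first expression is Eq. (33) of BBY for single servers and tail coefficient $2$, with $\Gamma_a=0$ and $\Gamma_s^{(j)}=2\sigma_j$. We allow a backlog, take $x$ real, and use $\sqrt{x_j}$ in place of $\sqrt{x_j+1}$. Neither expression in (2) depends on the order of the stations.

The function $R$ is concave, and

$$0\le R(\ell+h)-R(\ell)-m_*h\le2\sqrt{Jh}\qquad(h\ge0). \tag{3}$$

For the left inequality, assign the extra $h$ to a station of mean $m_*$. For the right one, split an optimal $x$ proportionally and use subadditivity of the square root and Cauchy–Schwarz. Maximizing over each $x_j$ separately, and then using concave duality, gives

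$$R^*(z):=\sup_{\ell\ge0}\{R(\ell)-z\ell\}=\sum_j\Big(m_j+\frac{\sigma_j^2}{z-m_j}\Big)\quad(z>m_*),\qquad R(\ell)=\inf_{z>m_*}\{z\ell+R^*(z)\}. \tag{4}$$

In particular $\widehat S_\infty=R^*(1/\lambda)$, with the supremum attained at $\ell^*=\sum_j\sigma_j^2/\delta_j^2\le J/\delta^2$.

#### Average Case Behavior

We measure errors using the *horizon*

$$H=n+J\quad(n<\infty),\qquad H=J(1+\delta^{-2})\quad(n=\infty).$$

Variability contributes at most $2\sqrt{JH}$ to (2), so we seek errors that are $o(\sqrt{JH})$. We need three standard tools. The first is the inequality of Kingman (1962): a random walk started at zero, with drift $-t<0$ and step variance $s^2$, has expected supremum at most $s^2/(2t)$. The other two follow.

**Lemma 1.** *For every line, $F(\ell)-m_*\ell$ is concave and nondecreasing on the nonnegative integers.*

*Proof of Lemma 1.* Take a path from $0$ to $\ell+1$ and a path from $1$ to $\ell$. Their coordinatewise minimum and maximum are paths of length $\ell$. The total weight is unchanged, because a weight is a sum of functions of single coordinates $k_j$. Hence $F(\ell+1)+F(\ell-1)\le2F(\ell)$. Also $F(\ell)-m_*\ell\ge\sum_jm_j$, and a concave sequence bounded below is nondecreasing. □

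**Lemma 2.** *For a shifted exponential line with all $\sigma_j\le1$, and $0\le\theta\le1/2$,*

$$\log\mathbb E\,e^{\theta(G(\ell)-F(\ell))}\le4\theta^2(\ell+J).$$

*Proof of Lemma 2.* Bobkov and Ledoux (1997) show that, under a product of standard two-sided exponential laws, $\operatorname{Ent}(e^\phi)\le4\,\mathbb E[|\nabla\phi|^2e^\phi]$ for Lipschitz $\phi$ with all $|\partial_i\phi|\le1/2$. Write our exponentials as absolute values of two-sided ones and take $\phi=\theta G(\ell)$, so that $|\nabla\phi|^2\le\theta^2(\ell+J)$. The inequality says that $\theta^{-1}\log\mathbb Ee^{\theta G(\ell)}$ has derivative at most $4(\ell+J)$. Integrate from $0$. □

## 3. Analysis of a Single Queue

Fix an integer $N\ge2$. An $N$-periodic sequence is *uniform with mean $q$* if one period is uniformly distributed on $\{y\in\mathbb R_+^N:\sum y_i=qN\}$. A *forward profile* is a random function $f$ on $\mathbb Z$ with $f(0)=0$ whose increments $I_i=f(i)-f(i-1)$ are uniform with mean one. We call $g$ a *backward profile* if $i\mapsto g(-i)$ is a forward profile.

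In this section $f$, $g$ and $u$ are independent. Here $f$ is a forward profile, $g$ is a backward profile, and $u$ is uniform with mean one. Let $w=qu$ with $0\le q<1$, and define

$$\Phi f(b)=\max_{a\le b}\{f(a)+w[a,b]\},\qquad \Psi g(a)=\max_{b\ge a}\{w[a,b]+g(b)\}.$$

Thus $\Phi f$ lists the departure times of a queue with arrival times $f$ and service times $w$. Every maximizer has $b-a\le N-1$, since shortening the interval by $N$ gains $(1-q)N$.

### 3.1. The Cyclic Queue

Put $U_i=\Phi f(i)-f(i)$, $D_i=\Phi f(i)-\Phi f(i-1)$ and $w_i^*=\min(I_i,U_{i-1})$. Part (a) below is a form of the periodic Burke property of Corwin et al. (2024) and Engel et al. (2025). We include a short proof.

**Proposition 1. (Departures and System Time in a Cyclic Queue)**

**(a)** *The pair $(D,w^*)$ has the law of $(I,w)$. In particular, up to additive constants, $\Phi f$ is a forward profile and $\Psi g$ is a backward profile.*

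**(b)** *We have $\mathbb EU_0=s(q)$, where*

$$s(q)=\sum_{k\ge1}\varphi_kq^k,\qquad \varphi_k=\prod_{i=1}^{k-1}\frac{N-i}{N+i},\qquad 0\le1-\varphi_k\le\frac{k^2}{N}. \tag{5}$$

*Proof of Proposition 1.* The case $q=0$ is trivial, so let $q>0$.

(a) The queueing recursion gives

$$U_i=w_i+(U_{i-1}-I_i)^+,\qquad D_i=w_i+(I_i-U_{i-1})^+ .$$

The first equation has only one periodic solution, because $\sum w_i<\sum I_i$ over a period. Since $U_i-D_i=U_{i-1}-I_i$, we obtain

$$U_{i-1}=w_i^*+(U_i-D_i)^+,\qquad I_i=w_i^*+(D_i-U_i)^+,\qquad w_i=\min(D_i,U_i). \tag{6}$$

Over a period, $\sum D_i=\sum I_i$. Since $D_i+w_i^*=I_i+w_i$, also $\sum w_i^*=\sum w_i$.

Equations (6) are the original equations read backward. Hence the map $(I,w)\mapsto(D,w^*)$, followed by reversal of the index, is an involution of the cone $\{I,w>0:\sum w_i<\sum I_i\}$. It is continuous and piecewise linear with integer coefficients, so its Jacobian determinant is $\pm1$ almost everywhere. It therefore preserves Lebesgue measure as well as both sums. Consequently it preserves the uniform law given the two sums, for almost all values of the sums, and by continuity for all values. The claim about $\Psi g$ follows by reflection.

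(b) Place $N$ jobs at independent uniform times on a circle of circumference $N$. Independently, give them sizes distributed as one period of $w$. Seen from a tagged job, this is our queue.

Condition on the sizes. For a set $\mathcal A$ of jobs, let $V(\mathcal A)$ be the expected time-average workload of the periodic queue fed only by $\mathcal A$. A job of size $w_i$ that waits $W_i$ contributes $w_iW_i+w_i^2/2$ to the integral of the workload. Busy periods are shorter than $N$, so $W_i$ is the workload generated by $\mathcal A\setminus\{i\}$ at an independent uniform time. Thus

$$V(\mathcal A)=\frac1N\sum_{i\in\mathcal A}\Big(w_iV(\mathcal A\setminus\{i\})+\frac{w_i^2}2\Big)=\sum_{k\ge1}N^{-k}\sum_{\substack{i_1,\dots,i_k\in\mathcal A\\ \text{distinct}}}\frac{w_{i_1}\cdots w_{i_{k-1}}w_{i_k}^2}{2}.$$

Each fraction in the last sum has mean $(qN)^{k+1}/[N(N+1)\cdots(N+k)]$. Taking $|\mathcal A|=N-1$ shows that the tagged job has mean waiting time $\sum_{k\ge1}\varphi_{k+1}q^{k+1}$. Its mean size is $q$, which proves the formula. Finally, $1-\varphi_k\le\sum_{i<k}2i/N$ for $k\le N$, and $\varphi_k=0$ for $k>N$. □

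### 3.2. The Critical Path

Let $(a,b)$ maximize $f(a)+w[a,b]+g(b)$ over $a\le b$. The maximizer is almost surely unique up to a common shift by a multiple of $N$. Indeed, inequivalent pairs with $b-a<N$ give values whose difference is a nonconstant affine function of $(f,g)$.

**Proposition 2. (Length and Weight of the Critical Path at One Station)** *We have*

$$\mathbb E\,u[a,b]=s'(q),\qquad \mathbb E(b-a)=qs'(q)-s(q). \tag{7}$$

*Moreover, for $0<t\le q$,*

$$\mathbb P(a<b,\ w_b\le t)=\mathbb P(a<b,\ w_a\le t)\ge t^2/50. \tag{8}$$

*Proof of Proposition 2.* The maximum value equals $U_0+\max_i\{\Phi f(i)-\Phi f(0)+g(i)\}$. By Proposition 1, its mean is

$$s(q)+\mathbb E\max(f+g). \tag{9}$$

The maximum value is $N$-Lipschitz in $q$, and its right derivative is almost surely $u[a,b]$. Differentiating (9) gives the first identity.

For the second, introduce the periodic functions $f^\circ(i)=f(i)-i$ and $g^\circ(i)=g(i)+i$, and let $i^*$ maximize $f+g$. The point $a$ maximizes $f+\Psi g$. The function $\Psi g$ is independent of $f$ and has the same increment law as $g$. Hence $\mathbb Ef^\circ(a)=\mathbb Ef^\circ(i^*)$, and likewise $\mathbb Eg^\circ(b)=\mathbb Eg^\circ(i^*)$. Adding these gives

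$$\mathbb E[f(a)+g(b)]=\mathbb E\max(f+g)-\mathbb E(b-a).$$

Comparison with (9) yields $s(q)=\mathbb Ew[a,b]-\mathbb E(b-a)$, which completes (7).

The equality in (8) follows by reflection. For the inequality, suppose that $D_b\le t<w^*_{b+1}$. Then $U_b\ge w^*_{b+1}>D_b$. By (6), $w_b=D_b\le t$ and $U_{b-1}>I_b$, and the latter forces $a<b$. The point $b$ maximizes $\Phi f+g$, so it is determined by $(D,g)$, which is independent of $w^*$. Since $\mathbb P(w_0^*>t)\ge(1-1/N)^{N-1}\ge1/e$, it remains to show that $\mathbb P(D_b\le t)\ge t^2/18$.

Let $I_i'=g(i-1)-g(i)$, and condition on values of $D_0,I_0'$ with $I_0'<D_0\le t$. The increments $D_i-I_i'$ of $\Phi f+g$, for $1\le i<N$, are then exchangeable and have a negative sum. Some cyclic rotation of them has all partial sums nonpositive. Thus $b\equiv0\pmod N$ with conditional probability at least $1/(N-1)$. By cyclic symmetry,

$$\mathbb P(D_b\le t)=N\,\mathbb P(b\equiv0,\ D_0\le t)\ge\mathbb P(I_0'<D_0\le t)\ge\tfrac12(1-e^{-t/2})^2\ge t^2/18.\qquad\square$$

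## 4. Analysis of Queues in Series

**Theorem 1. (Best System Time in a Shifted Exponential Line)** *Consider a shifted exponential line satisfying Assumption 1, and let $1\le n\le\infty$.*

**(a)** *For every order of the stations,*
$$\mathbb ES_n\ge\widehat S_n-C\sqrt{H\log H}.$$

**(b)** *If $m_j-\sigma_j$ is monotone in $j$, then*
$$\mathbb ES_n\le\widehat S_n+C\sqrt{JH}\,\Big(\frac{\log H}{J}\Big)^{1/4}.$$

*In particular, the minimum over all orders is $\widehat S_n+o(\sqrt{JH})$ whenever $\log H=o(J)$.*

### 4.1. A Lower Bound for Every Order

Choose auxiliary loads $q_1,\dots,q_J\in[0,1)$. Take independent profiles $f,g$ and independent uniform sequences $u^{(1)},\dots,u^{(J)}$ of mean one, and put $w^{(j)}=q_ju^{(j)}$. The *test path* is the maximizer of

$$f(k_0)+\sum_jw^{(j)}[k_{j-1},k_j]+g(k_J),$$

shifted so that $0\le k_J<N$. It is *admissible*, meaning that $0\le k_J<N$ and $k_j-k_{j-1}\le N-1$ for every $j$.

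Fix $j$ and maximize first over all coordinates other than $k_{j-1}$ and $k_j$. What remains is the problem of Section 3.2, with $f$ passed through stations $1,\dots,j-1$ and $g$ passed through stations $J,\dots,j+1$. These two functions and $u^{(j)}$ are independent. By Proposition 1(a), the two functions are profiles up to constants. *Proposition 2 therefore applies at station $j$ with $q=q_j$, whatever the other loads are.*

Let $Y_1,\dots,Y_J$ be further independent variables, each the average of $N$ unit exponentials. Define periodic service times

$$\widetilde X_i^{(j)}=c_j+\sigma_jY_ju_i^{(j)}.$$

Within one period, these are independent and have the laws of the given line. Let $Z$ be the weight of the test path in this array. The path is independent of the $Y_j$, so (7) gives

$$\mathbb EZ=\sum_j\big[c_j(1+\bar x_j)+\sigma_js'(q_j)\big],\qquad \bar x_j:=\mathbb E(k_j-k_{j-1})=q_js'(q_j)-s(q_j)\le\frac{q_j^2}{(1-q_j)^2}. \tag{10}$$

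The inequality holds because $qs'(q)-s(q)=\sum_k(k-1)\varphi_kq^k$ and $\varphi_k\le1$. The next lemma removes the periodicity.

**Lemma 3.** *Consider any random admissible path, which may depend on $\widetilde X$. Let $L$ be its length and $Z$ its weight in $\widetilde X$. If $\mathbb EL+J\le N$, then*

$$\mathbb EZ\le\mathbb EF(L)+8\sqrt{N\log N}.$$

*Proof of Lemma 3.* Let $\widetilde G(b,\ell)$ be the largest weight of an admissible path of length $\ell$ ending at $b$. We claim that it is stochastically smaller than $G(\ell)$.

Take one periodic variable $X$ and replace its translates by independent copies. An admissible path uses at most one translate. Given all other variables, the event that the maximum is at most $y$ is therefore either empty or requires each translate $r$ to be at most some threshold $t_r$. Its probability changes from $\min_r\mathbb P(X\le t_r)$ to $\prod_r\mathbb P(X\le t_r)$, and so does not increase. Doing this for every variable, and then dropping admissibility, proves the claim.

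There are at most $N^3$ possible pairs $(b,\ell)$. Lemma 2 gives

$$\mathbb E\exp\big\{\theta[Z-F(L)]-4\theta^2(L+J)\big\}\le N^3.$$

Apply Jensen's inequality with $\theta=\frac12\sqrt{\log N/N}$. □

**Proposition 3.** *For a shifted exponential line in any order, and every integer $\ell\ge0$,*

$$F(\ell)\ge R(\ell)-C\sqrt{(\ell+J)\log(\ell+J)}.$$

*Proof of Proposition 3.* Let $x$ attain $R(\ell)$, and choose

$$N=\ell+J,\qquad q_j=\frac{\sqrt{x_j}}{1+\sqrt{x_j}}.$$

By (10), $\bar x_j\le x_j$, so $\mathbb EL\le\ell$. The $j$th term of $\mathbb EZ$ equals $m_j(1+\bar x_j)+\sigma_j\gamma_j$, where $\gamma_j=(1-q_j)s'(q_j)+s(q_j)-1$. If every $\varphi_k$ were one, $\gamma_j$ would equal $2q_j/(1-q_j)=2\sqrt{x_j}$. Hence (5) gives

$$2\sqrt{x_j}-\gamma_j\le\frac1N\Big[(1-q_j)\sum_kk^3q_j^{k-1}+\sum_kk^2q_j^k\Big]\le\frac{8(1+\sqrt{x_j})^3}{N}.$$

These bounds sum to at most $32(J+\ell^{3/2})/N\le32\sqrt N$. Since $m_j\le m_*$ and $\bar x_j\le x_j$,

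$$\mathbb E[Z-m_*L]\ge R(\ell)-m_*\ell-32\sqrt N.$$

On the other hand, Lemma 1 and Jensen's inequality give $\mathbb E[F(L)-m_*L]\le F(\ell)-m_*\ell$. Lemma 3 completes the proof. □

*Proof of Theorem 1(a).* By (1), $\mathbb ES_n\ge F(\ell)-\mathbb EA_\ell$ for each $\ell<n$. For finite $n$, apply Proposition 3 at the maximizer in (2). For $n=\infty$, apply it at $\ell=\lfloor\ell^*\rfloor$, where (3) gives $R(\ell)-\ell/\lambda\ge\widehat S_\infty-2\sqrt J$. In both cases $\ell+J\le H$. □

### 4.2. An Upper Bound for Sorted Lines

Suppose first that all stations are exponential, and feed them with Poisson arrivals of mean interarrival time $z>m_*$. By the theorem of Burke (1956), the mean steady state system time is $\sum_jm_jz/(z-m_j)=R^*(z)$. Replacing the interarrival times by their means and using Jensen's inequality gives

$$\mathbb E\sup_\ell\{G(\ell)-z\ell\}\le R^*(z),\qquad\text{and hence, by (4),}\qquad F(\ell)\le R(\ell). \tag{11}$$

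Adding a common constant to all service times shows that (11) holds whenever the $c_j$ are equal.

Next, increasing $\sigma_j$ while keeping $m_j$ fixed cannot decrease the expectation of a convex function of the array. Indeed, that expectation is convex in $\sigma_j$ and, by Jensen's inequality, smallest at zero. Raising every $\sigma_j$ to one and using (11), we obtain for every shifted exponential line

$$\mathbb E\sup_\ell\{G^\circ(\ell)-t\ell\}\le J/t\quad(t>0),\qquad \mathbb E\max_{\ell\le H}G^\circ(\ell)\le2\sqrt{JH}. \tag{12}$$

For a given $H\ge J$, call a line *$\eta$-tight* if

$$\mathbb E\sup_{\ell\ge0}\{G(\ell)-R(\ell)-\eta\ell/H\}\le\eta.$$

**Lemma 4.** *Every shifted exponential line satisfies $\mathbb ES_n\le\widehat S_n+C\sqrt{JH}$. If it is $\eta$-tight for its horizon $H$, then $\mathbb ES_n\le\widehat S_n+C(\eta+\sqrt H)$.*

*Proof of Lemma 4.* For finite $n$, (1) and Doob's inequality give

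$$\mathbb ES_n\le\widehat S_n+\mathbb E\max_{\ell<n}\{G(\ell)-R(\ell)\}+2\sqrt n. \tag{13}$$

The middle term is at most $2\eta$ for a tight line. It is always at most $2\sqrt{JH}$, by (12) and $G-R\le G^\circ$.

For $n=\infty$, use $G(\ell)\le\sum_jm_j+m_*\ell+G^\circ(\ell)$, and divide the drift $\delta$ equally between services and arrivals. Then (12) and Kingman's inequality give $\mathbb ES_\infty\le\sum_jm_j+(2J+1)/\delta$, which proves the first claim.

For the second claim we may therefore assume $\sqrt H\le\eta\le\sqrt{JH}/4$. Then $t=\eta/H\le\delta/4$. Write

$$G(\ell)-A_\ell=[G(\ell)-R(\ell)-t\ell]+[R(\ell)-(1/\lambda-2t)\ell]+[\ell/\lambda-A_\ell-t\ell].$$

The expected supremum of the first bracket is at most $\eta$. By (4), the supremum of the second is at most $\widehat S_\infty+4tJ/\delta^2\le\widehat S_\infty+4\eta$. The expected supremum of the third is at most $1/(2t)\le\eta$. □

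**Proposition 4. (Lines with Few Blocks)** *Let $H\ge J$, $0\le\varepsilon\le1$ and $0<h\le\infty$. Given a shifted exponential line, suppose there are parameters $m_j'\ge m_j$ and $\sigma_j'\in[\sigma_j,\sigma_j+2\varepsilon]$ such that:*

*(i) $m_j'\le m_*-h$ whenever $m_j'>m_j$;*

*(ii) $m_j'-\sigma_j'$ is constant on each of $K$ nonempty blocks of consecutive stations that partition the line.*

*Then the given line is $\eta$-tight with*

$$\eta=C\Big(J/h+\varepsilon\sqrt{JH}+\sqrt{HK\log(eH/K)}\Big).$$

*Proof of Proposition 4.* Primes refer to the shifted exponential line with the new parameters. Fix the lengths $\ell_1,\dots,\ell_K$ of a path within the blocks, and let $\ell$ be their sum. The best weights within the blocks are independent. By (11) applied to each block, their means sum to at most $R'(\ell)$. Since $\sigma_j'\le3$, rescaling Lemma 2 gives, for $0<\theta\le1/6$,

$$\mathbb E\exp\Big(\theta\sup_\ell\{G'(\ell)-R'(\ell)-37\theta\ell\}\Big)\le e^{36\theta^2J}\sum_{\ell_1,\dots,\ell_K\ge0}e^{-\theta^2(\ell_1+\dots+\ell_K)}\le e^{36\theta^2J}(2/\theta^2)^K.$$

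Take $\theta=\frac16\sqrt{K\log(eH/K)/H}$. By Jensen's inequality, the new line is $C\sqrt{HK\log(eH/K)}$-tight.

Raising means increases $G(\ell)-\sum_jm_j$ pathwise, and raising standard deviations increases expectations of convex functions. So for every deterministic $\psi$,

$$\mathbb E\sup_\ell\Big\{G(\ell)-\sum_jm_j-\psi(\ell)\Big\}\le\mathbb E\sup_\ell\Big\{G'(\ell)-\sum_jm_j'-\psi(\ell)\Big\}.$$

It remains to compare $R'$ with $R$. At a station whose mean was raised, $m_j'x+2\sigma_j\sqrt x\le m_*x+1/h$. Moving its allocation to a station of mean $m_*$ thus loses at most $1/h$. The change of standard deviations contributes at most $4\varepsilon\sqrt{J\ell}$. Hence

$$R'(\ell)-\sum_jm_j'\le R(\ell)-\sum_jm_j+J/h+2\varepsilon\sqrt{JH}\,(1+\ell/H).$$

Combining the three estimates proves the result. □

*Proof of Theorem 1(b).* Let $\varepsilon=(\log H/J)^{1/4}$. If $\varepsilon>1$, use the first claim of Lemma 4. Otherwise set

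$$\tilde c_j=\max(c_j,\ m_*-1-1/\varepsilon),\qquad m_j'=\tilde c_j+\sigma_j,\qquad \sigma_j'=m_j'-\varepsilon\lfloor\tilde c_j/\varepsilon\rfloor.$$

The sequence $m_j'-\sigma_j'$ is monotone and takes at most $4/\varepsilon^2$ values. Proposition 4 applies with $h=1/\varepsilon$ and gives $\eta\le C\varepsilon\sqrt{JH}$. Apply Lemma 4. □

### 4.3. All Asymptotically Optimal Orders

For a given order, define its average variation

$$v=\frac1J\sum_{j=1}^{J-1}|c_{j+1}-c_j|.$$

**Theorem 2. (Cost of Interleaving Unlike Stations)** *Fix $0<\beta\le1$. Consider a shifted exponential line satisfying Assumption 1, with $\sigma_j\ge\beta$ and $\beta\le\delta_j\le1/\beta$ for all $j$. In every order,*

$$\frac{v^3}{C_\beta}-C_\beta\sqrt{\frac{\log J}{J}}\ \le\ \frac{\mathbb ES_\infty-\widehat S_\infty}{J}\ \le\ C_\beta\big(v^{1/4}+J^{-1/3}\big).$$

*Consequently, as $J\to\infty$, a sequence of orders is within $o(J)$ of optimal if and only if $v\to0$.*

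*Proof of Theorem 2.* Here $J\le H\le C_\beta J$.

**(a) Upper Bound.** By Lemma 4 we may assume $v\le1$. Let $\varepsilon=v^{1/4}$. Start a new block whenever the accumulated variation of $c_j$ within the current block would exceed $\varepsilon$. This produces $K\le1+Jv^{3/4}$ blocks. Keep the means fixed, and raise each $\sigma_j$ so that $m_j-\sigma_j'$ equals the smallest $c_j$ in its block. Proposition 4, with $h=\infty$, gives $\eta\le C_\beta J[\varepsilon+(K/J)^{1/3}]$. Apply Lemma 4.

**(b) Lower Bound.** Put $\kappa_j=\sigma_j+\delta_j=1/\lambda-c_j$. Construct the test path with $N=\lceil H\rceil$ and $q_j=\sigma_j/\kappa_j$. Both $q_j$ and $1-q_j$ are at least $\beta^2/2$. By (10), $\bar x_j\le\delta^{-2}$, so $\mathbb EL+J\le N$. By (10) and (5),

$$\mathbb E[Z-L/\lambda]=\sum_j[c_j+\kappa_js(q_j)]\ge\widehat S_\infty-C_\beta. \tag{14}$$

We now improve the path. Let $\Delta_j=|c_{j+1}-c_j|\le2/\beta$. Suppose $c_j<c_{j+1}$, and set $t=\min\{q_j,\Delta_j/(4\kappa_j)\}\ge\Delta_j/C_\beta$. Replace $k_j$ by $k_j-1$ on the event

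$$k_{j-1}<k_j,\qquad w^{(j)}_{k_j}\le t,\qquad Y_j\le2,\qquad k_{j+1}-k_j<N-1.$$

The path remains admissible and keeps its length. It loses a cell of weight $c_j+\kappa_jY_jw^{(j)}_{k_j}\le c_j+\Delta_j/2$ and gains one of weight at least $c_{j+1}$. The net gain is at least $\Delta_j/2$. By (8), the independence of $Y_j$, and Markov's inequality, the event has probability at least $t^2/100-C_\beta/N$.

If $c_j>c_{j+1}$, use the reflected move. It replaces $k_j$ by $k_j+1$ when the first cell at station $j+1$ is small, and obeys the same estimates.

Moves at indices of the same parity involve disjoint pairs of stations, so they can be made together. Choosing the better parity increases $\mathbb EZ$ by at least

$$\frac1{C_\beta}\sum_j\Delta_j^3-C_\beta\ge\frac{Jv^3}{C_\beta}-C_\beta.$$

Apply Lemma 3 to the improved path. Since $F(\ell)-\ell/\lambda\le\mathbb ES_\infty$ for every $\ell$, (14) gives the lower bound. The last assertion follows because the optimum is $\widehat S_\infty+o(J)$ by Theorem 1. □

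## 5. General Service Times

When $H/J$ is large, only the first two moments matter. In steady state this is the heavy traffic regime $\delta\to0$. In the transient case it means $n/J\to\infty$.

**Theorem 3. (Best System Time with General Service Times)** *Suppose Assumption 1 holds and $\mathbb E|X_i^{(j)}-m_j|^3\le M$ for all $j$. Let $1\le n\le\infty$ and*

$$\omega=\Big(\frac{\log J}{J}\Big)^{1/3}+\Big(\frac JH\Big)^{1/7}.$$

**(a)** *For every order, $\mathbb ES_n\ge\widehat S_n-C_M\,\omega\sqrt{JH}$.*

**(b)** *If $\sigma_j$ is monotone in $j$, then $\mathbb ES_n\le\widehat S_n+C_M\,\omega\sqrt{JH}$.*

*In particular, the minimum over all orders is $\widehat S_n+o(\sqrt{JH})$ when $M$ is fixed and $J$ and $H/J$ tend to infinity, at any relative rate.*

The proof uses the following estimates, which we establish in Appendices A1 and A2.

**Proposition 5.** *Under the moment assumptions of Theorem 3, the following hold for every $H\ge J$.*

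*(i) In every order, $F(\ell)\ge R(\ell)-C_M\omega\sqrt{JH}$ for all integers $0\le\ell\le H$.*

*(ii) If $\sigma_j$ is monotone, then $\mathbb E\max_{\ell\le H}\{G(\ell)-R(\ell)\}\le C_M\omega\sqrt{JH}$.*

*(iii) In every order, $\mathbb E\max_{\ell\le H}G^\circ(\ell)\le C_M\sqrt{JH}$.*

*Proof of Theorem 3.* Part (a) follows from (i) as in the proof of Theorem 1(a). For finite $n$, part (b) follows from (ii) and (13), which holds for all service distributions. For $n=\infty$ we must also control paths much longer than $H$. This is done in Appendix A3. □

## 6. Insights and Computational Tractability

**(a) Optimal waiting time.** Let $J\to\infty$ and $\delta\to0$ in Theorem 3. Suppose that a fixed positive fraction of the stations have $\sigma_j\ge\beta$ and $\delta_j\le\delta/\beta$, for a fixed $\beta>0$. Then $\sum_j\sigma_j^2/\delta_j$ has order $\sqrt{JH}$, so

$$\min_{\text{orders}}\Big(\mathbb ES_\infty-\sum_jm_j\Big)\sim\sum_j\frac{\lambda\sigma_j^2}{1-\lambda m_j}.$$

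The same holds at fixed loads under the assumptions of Theorem 2. Each term is Kingman's bound with the station's own service variance in place of the arrival variance.

**(b) Optimal makespan.** Suppose all means equal $m$, all $n$ jobs are present initially, and $\sum_j\sigma_j^2\ge\beta J$. As $J$ and $n/J$ tend to infinity, Theorem 3 gives

$$\min_{\text{orders}}\mathbb ES_n=(n+J-1)m+(2+o(1))\sqrt{n\textstyle\sum_j\sigma_j^2}.$$

The Euclidean norm that arises from the worst case optimization in Eq. (34) of BBY is thus the exact leading term for the best order.

**(c) Sorting by coefficient of variation can fail at moderate load.** Take shifted exponential stations with $1/\lambda=2$. Let $m_j$ alternate between $1$ and $3/2$, and let $\sigma_j=m_j(1+j/J)/4$. The coefficient of variation increases strictly along this line, yet $v$ stays bounded away from zero. By Theorem 2, for large $J$ this order exceeds the optimum by a positive multiple of $J$.

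**(d) A poor order can cost an unbounded factor.** Let interarrival times equal $2$. Take $J/2$ exponential stations of mean one and $J/2$ deterministic stations with service time $2-\delta$, where $0<\delta\le1$ is fixed. By Theorem 1, grouping the two types gives $\mathbb ES_\infty\le2J+o(J)$.

Now alternate the types, ending with a deterministic station, and build a path backward. At each deterministic station, step back to the largest of the nearest $\lceil1/\delta\rceil$ service times of the preceding station. Net of interarrival times, the deterministic station contributes at least $1-\delta\ge0$. The exponential station contributes at least $\log(1/\delta)$ on average. Hence $\mathbb ES_\infty\ge(J/2)\log(1/\delta)$.

**(e) Computation.** In the regimes of Theorems 1 and 3, one sort replaces the search over $J!$ orders. By (4), evaluating $R(\ell)$ is a convex minimization in one variable.

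## 7. Concluding Remarks

In the settings studied here, the robust formula (2) is the leading-order value of the classical ordering problem for queues in series. The results concern long lines of single servers. They do not identify the exact optimum for a fixed number of stations, and they do not distinguish increasing from decreasing order. Whether grouping like stations remains asymptotically optimal for arbitrary service distributions at moderate load is left open.

## References

C. Bandi, D. Bertsimas, and N. Youssef. Robust transient multi-server queues and feedforward networks. Manuscript.

D. Bertsimas, D. Gamarnik, and A. Rikun. Performance analysis of queueing networks via robust optimization. *Operations Research*, 59:455–466, 2011.

S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107:383–400, 1997.

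P. J. Burke. The output of a queuing system. *Operations Research*, 4:699–704, 1956.

S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34:2061–2076, 2006.

I. Corwin, Y. Gu, and E. Sorensen. Periodic Pitman transforms and jointly invariant measures. arXiv:2409.03613, 2024.

E. Emrah, C. Janjigian, and T. Seppäläinen. Flats, spikes and crevices: the evolving shape of the inhomogeneous corner growth model. *Electronic Journal of Probability*, 26, 2021.

E. R. Engel, B. J. Kra-Caskey, O. Lazorenko, C. H. Maia de Oliveira, E. Sorensen, I. Wong, R. Xu, and X. Zhang. The discrete periodic Pitman transform: invariances, braid relations, and Burke properties. arXiv:2508.05603, 2025.

P. W. Glynn and W. Whitt. Departures from many queues in series. *Annals of Applied Probability*, 1:546–572, 1991.

B. S. Greenberg and R. W. Wolff. Optimal order of servers for tandem queues in light traffic. *Management Science*, 34:500–508, 1988.

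J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

H. Lin and T. Seppäläinen. Properties of the limit shape for some last-passage growth models in random environments. *Stochastic Processes and their Applications*, 122:498–521, 2012.

J. B. Martin. Limiting shape for directed percolation models. *Annals of Probability*, 32:2908–2937, 2004.

H. Rost. Non-equilibrium behaviour of a many particle process: density profile and local equilibria. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 58:41–53, 1981.

T. Seppäläinen. A scaling limit for queues in series. *Annals of Applied Probability*, 7:855–872, 1997.

T. Seppäläinen and J. Krug. Hydrodynamics and platoon formation for a totally asymmetric exclusion model with particlewise disorder. *Journal of Statistical Physics*, 95:525–567, 1999.

S. Suresh and W. Whitt. Arranging queues in series: a simulation experiment. *Management Science*, 36:1080–1091, 1990.

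S. V. Tembe and R. W. Wolff. The optimal order of service in tandem queues. *Operations Research*, 22:824–832, 1974.

R. R. Weber. The interchangeability of ·/M/1 queues in series. *Journal of Applied Probability*, 16:690–695, 1979.

W. Whitt. The best order for queues in series. *Management Science*, 31:475–487, 1985.

## Appendix A

Throughout the appendix, $\xi_i^{(j)}=X_i^{(j)}-m_j$ and constants may depend on $M$. We take $M\ge3$, so that shifted exponentials with $\sigma_j\le1$ also satisfy the moment bound.

### A1. Changing the Service Distributions

The following lemma combines a truncation in the manner of Martin (2004) with the Lindeberg method (see Chatterjee 2006).

**Lemma 5.** *Consider two lines with the same means and variances, and with third absolute central moments at most $M$. Let $H\ge J$. Fix a nonempty set of paths with coordinates in $[-H,0]$, and add a deterministic offset to the weight of each. The expected maxima in the two lines differ by at most $C\sqrt{JH}(J/H)^{1/7}$.*

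*Proof of Lemma 5.* We may take $H$ to be an integer. Each path has at most $2H$ cells. Put $b=(H/J)^{1/3}$, and note that

$$H/b^2=bJ=\sqrt{JH/b}=\sqrt{JH}\,(J/H)^{1/6}. \tag{15}$$

**(a) Truncation.** Let $K_y$ be the largest number of cells with $|\xi|>y$ on one path. Put $p=M/y^3$ and $r=Hp+\sqrt{HJp}$. Both coordinates are nondecreasing along a path, so for integers $k$ with $r\le k\le2H$,

$$\mathbb P(K_y\ge k)\le\binom{H+k}{k}\binom{J+k}{k}p^k\le\Big(\frac{3e^2H(J+k)p}{k^2}\Big)^k\le\Big(\frac{50r}{k}\Big)^k.$$

Summing separately over $k<100r$ and $k\ge100r$ gives $\mathbb EK_y\le200r$. Therefore

$$\mathbb E\max_{\text{paths}}\sum|\xi|\mathbb 1_{\{|\xi|>b\}}\le b\,\mathbb EK_b+\int_b^\infty\mathbb EK_y\,dy\le C\big(H/b^2+\sqrt{JH/b}\big).$$

In both lines, replace $\xi$ by $\xi\mathbb 1_{\{|\xi|\le b\}}$ minus its mean. The centering costs at most $2HM/b^2$ more. The new variables lie in $[-2b,2b]$ and have third absolute moments at most $8M$. Their variances in the two lines differ by at most $C/b$.

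**(b) Smoothing.** Let $Z_\pi$ be the weight of path $\pi$, including its offset. Replace $\max_\pi Z_\pi$ by $Q=b\log\sum_\pi e^{Z_\pi/b}$. There are at most $\binom{H+J+1}{J+1}$ paths, so this costs at most $CbJ\log(eH/J)$.

**(c) Replacement.** Let $p_e$ be the probability that cell $e$ lies on a path drawn with probability proportional to $e^{Z_\pi/b}$. The second and third derivatives of $Q$ in the variable at $e$ are bounded in absolute value by $p_e/b$ and $p_e/b^2$. As that variable ranges over $[-2b,2b]$, $p_e$ changes by a factor of at most $\exp(4)$.

Let each cell independently use the second line with probability $t$, and the first otherwise. The derivative of $\mathbb EQ$ in $t$ is the sum over cells of the expected effect of switching that cell. By Taylor expansion at zero, each effect is at most $Cb^{-2}\mathbb Ep_e$ in absolute value. Since $\sum_ep_e\le2H$, the total change from $t=0$ to $t=1$ is at most $CH/b^2$.

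By (15), the three errors sum to at most $C\sqrt{JH}(J/H)^{1/6}\log(eH/J)$, which implies the claim. □

### A2. Proof of Proposition 5

Part (iii) follows from (12) and Lemma 5. For (i) and (ii) we distinguish two cases.

**(a) The case $H\le J^6$.** By Lemma 5 it suffices to treat shifted exponential lines. Part (i) then follows from Proposition 3. For (ii), let $\varepsilon=\min(1,\omega)$ and set

$$m_j'=\max(m_j,m_*-\varepsilon),\qquad \sigma_j'=m_j'-m_*+\varepsilon+\varepsilon\lceil\sigma_j/\varepsilon\rceil.$$

Then $m_j'-\sigma_j'$ depends only on $\lceil\sigma_j/\varepsilon\rceil$, which is monotone. Proposition 4 applies with $h=\varepsilon$ and $K\le3/\varepsilon$. It gives

$$\frac{\eta}{\sqrt{JH}}\le C\Big(\frac{\sqrt{J/H}}{\varepsilon}+\varepsilon+\sqrt{\frac{\log J}{J\varepsilon}}\Big)\le C\omega.$$

The expectation in (ii) is at most $2\eta$.

**(b) The case $H>J^6$.** We aggregate jobs. Put $H'=J^6$ and $B=\lceil H/H'\rceil$, so that $H\le BH'\le2H$. Define a coarse line with means $\sqrt B\,m_j$ and centered variables

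$$B^{-1/2}\,\xi^{(j)}[(i-1)B+1,\ iB].$$

Its standard deviations are $\sigma_j$. Its third absolute central moments are bounded by a constant, by the Marcinkiewicz–Zygmund inequality. Case (a) applies to it with horizon $H'$, and the corresponding value of $\omega$ is at most $C(\log J/J)^{1/3}$.

Write $\bar G(\ell)=G(\ell)-\sum_jm_j-m_*\ell$, define $\bar R$ in the same way, and use primes for the coarse line. Then $\sqrt B\,\bar R'(\ell')=\bar R(B\ell')$. The contribution of a path to $\bar G$ is its centered weight minus the penalty $\sum_j(m_*-m_j)(k_j-k_{j-1})$.

Let $O_j$ be the largest absolute sum of $\xi^{(j)}$ over a subinterval of one of the aggregated blocks $i=-H',\dots,0$. Put $O=\sum_jO_j$. Doob's inequality in $L^3$ gives

$$\mathbb EO\le CJ\sqrt B\,(H')^{1/3}=C\sqrt{BH'}\le C\sqrt H.$$

Suppose a path $k$ and a coarse path $k'$ satisfy $|k_j-Bk_j'|<B$ for all $j$. Then the centered weight of $k$ differs from $\sqrt B$ times that of $k'$ by at most $6O$.

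For (i), take $\ell'=\lfloor\ell/B\rfloor$ and map each coarse path $k'$ to $Bk'$. This gives $\bar G(B\ell')\ge\sqrt B\,\bar G'(\ell')-6O$. By Lemma 1, case (a) and (3),

$$\mathbb E\bar G(\ell)\ge\mathbb E\bar G(B\ell')\ge\bar R(\ell)-2\sqrt{JB}-C\omega\sqrt{JH}-C\sqrt H.$$

All the error terms are at most $C\omega\sqrt{JH}$.

For (ii), take a path $k$ of length $\ell\le H$ ending at $0$. Round it to $k_j'=\lfloor k_j/B+\zeta\rfloor$, with one variable $\zeta$ uniform on $[0,1)$. The coarse path ends at $0$ and has some length $\ell'\le H'$. Since $\mathbb E_\zeta Bk_j'=k_j$, the rescaled penalty is preserved on average. By concavity, $\mathbb E_\zeta\bar R(B\ell')\le\bar R(\ell)$. Hence

$$\max_{\ell\le H}\{G(\ell)-R(\ell)\}\le\sqrt B\max_{\ell'\le H'}\{G'(\ell')-R'(\ell')\}+6O.$$

Take expectations and apply case (a). □

### A3. Proof of Theorem 3(b) in Steady State

Let $N=\lceil\Lambda H\rceil$, where $\Lambda\ge1$ will depend only on $M$. Put

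$$S'=\max_{\ell<N}\{G(\ell)-A_\ell\},\qquad S''=\sup_{\ell\ge N}\{G^\circ(\ell)+\ell/\lambda-A_\ell-\delta\ell\}.$$

We have $S_\infty\le\max(S',\sum_jm_j+S'')$ and $S'\ge\sum_jm_j+G^\circ(0)$. Thus

$$S_\infty\le S'+(S'')^++|G^\circ(0)|.$$

The last term has mean at most $\sqrt J$. For fixed $\Lambda$, Proposition 5(ii) and Doob's inequality give $\mathbb ES'\le\widehat S_\infty+C\omega\sqrt{JH}$. It remains to bound $\mathbb E(S'')^+$.

Divide the jobs $0,-1,-2,\dots$ into consecutive groups of $N$, and divide the steps of $A_\ell$ in the same way. Let $W_r'\ge0$ be the largest centered weight of a contiguous, possibly empty, piece of a path within group $r$. Let $W_r''$ be the largest absolute partial sum of centered interarrival times in that group. The variables $W_r=W_r'+W_r''$ are independent and identically distributed. A path of length $\ell\ge N$ meets at most $2\ell/N$ groups, so

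$$(S'')^+\le\sup_{k\ge0}\sum_{r=1}^k(W_r-\delta N/2). \tag{16}$$

Any piece can be completed to a path across its whole group. To do so, add an interval of cells at each of two stations, and an interval of cells for each of the first and last jobs. By Doob's inequality in $L^2$, the largest absolute sum over any such interval has mean at most $C\sqrt{JN}$. With Proposition 5(iii), this gives $\mathbb EW_r\le C\sqrt{JN}$, where $C$ does not depend on $\Lambda$. Since $\delta N\ge\sqrt{\Lambda JN}$, we can fix $\Lambda$ so that $\mathbb EW_r\le\delta N/4$.

Let $\pi$ be a piece attaining $W_r'$. It has at most $2N$ cells, and resampling a cell can lower $W_r'$ only if that cell lies on $\pi$. The Efron–Stein and Hölder inequalities give

$$\operatorname{Var}W_r'\le\mathbb E\sum_{e\in\pi}(\xi_e^2+1)\le(2N)^{1/3}(MNJ)^{2/3}+2N.$$

Also $\operatorname{Var}W_r''\le4N$. Applying Kingman's inequality to (16), we conclude that

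$$\mathbb E(S'')^+\le\frac{2\operatorname{Var}W_r}{\delta N}\le\frac{CJ^{2/3}}{\delta}\le CJ^{-1/3}\sqrt{JH}\le C\omega\sqrt{JH}.\qquad\square$$
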